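# Deterministic Annealing of Block Quantizers Achieves the Rate-Distortion Function of Discrete Ergodic Sources at All but Countably Many Slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Viterbi-based lossy compressor of Jalali, Montanari and Weissman needs a table of coefficients, and the best table solves a concave minimization problem. The natural search for it, alternately quantizing and recounting, can stall far from the optimum. We prove that deterministic annealing overcomes this when the contexts restart every $\ell$ symbols, that is, for entropy-constrained block quantizers.

Consider any finite-alphabet stationary ergodic source, any single-letter distortion measure and any slope outside a countable set. Annealing on $n$ source symbols, with $\ell=o(\log n)$, along a geometric schedule of $o(\ell)$ temperatures, gives a quantizer whose expected cost tends to the rate-distortion limit as $\ell$ and the number of temperatures grow. It does not matter which local minima the descent visits. For irreducible aperiodic Markov sources one temperature suffices: the Blahut–Arimoto iteration, raised to a power slightly above one and started at random, converges to such a quantizer. A deterministic variant of the annealing takes $O(n)$ arithmetic operations and, at the same slopes, supplies asymptotically optimal Viterbi coefficients.

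## I. Introduction

Let $\mathbf X=\{X_i\}$ be a stationary ergodic process on a finite alphabet, with unknown statistics and rate-distortion function $R(\mathbf X,D)$. In fixed-slope lossy compression [4], one fixes $\alpha>0$ and seeks codes whose rate plus $\alpha$ times distortion approaches

$$f(\alpha)=\min_{D}\,[R(\mathbf X,D)+\alpha D].$$

This limit is reached by choosing the reconstruction that minimizes its empirical conditional entropy plus $\alpha$ times its distortion [3]. Jalali, Montanari and Weissman [1] observed that the entropy is concave in the counts, so it can be replaced by a linear function of them. The Viterbi algorithm then performs the search, and the whole difficulty moves into the coefficients of the linear function.

In [1] and [2] the coefficients come from a concave minimization in exponentially many variables, and [1] asks for a simple way to avoid it. The method tried in [2] is to quantize, recompute the coefficients from the counts of the output, and repeat. The cost never increases, but it need not approach $f(\alpha)$.

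The same difficulty is much older in quantizer design. If the contexts restart every $\ell$ symbols, the iteration of [2] is the entropy-constrained Lloyd algorithm of Chou, Lookabaugh and Gray [5], with every reconstruction block available as a codeword. The classical convergence theory of Lloyd algorithms [6] gives fixed points, not optimal ones.

The usual remedy is deterministic annealing, developed by Rose and coauthors [9] and, with an entropy cost, by Buhmann and Kühnel [10]; the same family of costs appears in [11]. The quantizer is replaced by a Gibbs distribution, whose temperature is then lowered. At temperature one the update is the Blahut–Arimoto iteration [7]. It solves a convex problem [8], but returns a noisy channel rather than a code. Below temperature one, convexity is lost.

A channel can be turned into a code by drawing a random codebook, as in natural type selection [12] and the functional representation lemma [13]. These constructions say nothing about the quantizers that descent algorithms find.

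In this paper we show that annealing itself finds asymptotically optimal quantizers. The results hold at every slope where $f$ is differentiable, which excludes at most countably many.

- For every stationary ergodic source, every descent through local minima along a geometric schedule, started near the Blahut–Arimoto optimum, ends near $f(\alpha)$ (Theorem 1).
- For irreducible aperiodic Markov sources, a single temperature just below one is enough. The excess cost is $O((\log\ell/\ell)^{1/4})$ at almost every slope (Theorem 2).
- The resulting counts give asymptotically optimal coefficients for the Viterbi coder of [1], with no concave program to solve (Theorem 3).

We know of no earlier proof that deterministic annealing achieves the rate-distortion function of general ergodic sources. The guarantee is for annealing with block contexts. Annealing the sliding-context table of [1] directly is not covered, and we do not improve on the redundancy of random codes.

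The proof uses no random coding. At a local minimum below temperature one, a second draw from the Gibbs distribution must repeat each codeword with non-negligible probability. Hence the length of each codeword is close to the information density on a non-negligible event. Converse bounds at neighboring slopes control the information density even on such an event.

The paper is organized as follows. Section II fixes the notation. Section III studies the cost at one temperature. Section IV describes the annealing algorithms and proves the main theorems. Section V returns to the Viterbi coder. Section VI shows by an example that the un-annealed iterations and the program of [1] can fail. Section VII concludes.

## II. Notations and required definitions

The source and reconstruction alphabets $\mathcal X$ and $\mathcal Y$ are finite, $|\mathcal Y|\ge2$, and $d:\mathcal X\times\mathcal Y\to[0,d_{\max}]$. For blocks, $d(x,y)$ is the sum of the letter distortions. Logarithms are natural.

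Fix $\ell\ge2$, put $N=|\mathcal Y|^\ell$, and let $P$ be a distribution on $\mathcal X^\ell$. A *channel* $\pi(y|x)$ from $\mathcal X^\ell$ to $\mathcal Y^\ell$ defines a pair $(X,Y)$ with $X\sim P$. We write $\mathrm E$ for expectation over this pair and $m_\pi$ for the law of $Y$. A *weight vector* $q$ is a distribution on $\mathcal Y^\ell$.

We use the following standard facts [7], [14]. For $a>0$,

$$F(P,a):=\min_\pi\,[I(X;Y)+a\,\mathrm Ed]=\min_q\mathrm E\Big[-\log\sum_yq(y)e^{-ad(X,y)}\Big].\tag{1}$$

Let $q_a$ attain the second minimum, and set $j_a(x)=-\log\sum_yq_a(y)e^{-ad(x,y)}$. The optimality conditions give

$$\mathrm Ej_a(X)=F(P,a),\qquad \mathrm E\,e^{j_a(X)-ad(X,y)}\le1\quad\text{for all }y.\tag{2}$$

If $P_\ell$ is the law of $(X_1,\dots,X_\ell)$, then

$$f(a)=\lim_{\ell\to\infty}F(P_\ell,a)/\ell=\inf_\ell F(P_\ell,a)/\ell.\tag{3}$$

We abbreviate $F=F(P,\alpha)$. The function $f$ is concave, so for $0<s<\alpha$,

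$$\kappa(s):=\frac\alpha s\,[2f(\alpha)-f(\alpha+s)-f(\alpha-s)]\ge0.$$

Call $\alpha$ *regular* if $f$ is differentiable at $\alpha$, or equivalently if $\kappa(s)\to0$ as $s\to0$. The other slopes correspond to straight segments of the rate-distortion curve, and there are at most countably many. Since a concave function is twice differentiable almost everywhere, $\kappa(s)=O(s)$ for almost every $\alpha$.

Given data $X^n$, with $n$ a multiple of $\ell$, let $\hat P$ be the empirical distribution of its $n/\ell$ consecutive blocks. Expectation over the data, and over any randomness of the algorithm, is written $\mathbb E$.

## III. Tempered cost function

For $0\le\tau\le1$, define

$$\Psi_\tau(\pi)=I(X;Y)+\tau H(Y|X)+\alpha\,\mathrm Ed.\tag{4}$$

Minimizing $\Psi_0$ is the convex problem (1). Minimizing $\Psi_1=H(Y)+\alpha\mathrm Ed$ is the concave problem of designing an entropy-coded quantizer. The temperature is $1-\tau$.

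Linearizing $H(Y)$ as in [1], with coefficients $-\log q(y)$, gives

$$\begin{aligned}\Phi_\tau(q)&=\min_\pi\big\{\mathrm E[-\log q(Y)+\alpha d]-(1-\tau)H(Y|X)\big\}\\&=\min_\pi\big\{\Psi_\tau(\pi)+D(m_\pi\|q)\big\}.\end{aligned}\tag{5}$$

In particular, $F\le\Phi_\tau(q)$ and $\Phi_\tau(m_\pi)\le\Psi_\tau(\pi)$.

The quantity of interest is

$$\Phi_1(q)=\mathrm E\min_y\,[-\log q(y)+\alpha d(X,y)].$$

The *quantizer of $q$* maps each block to a minimizing $y$. Its output entropy plus $\alpha$ times its distortion is at most $\Phi_1(q)$.

For $\tau<1$, put $\beta=1/(1-\tau)$. The minimum in (5) is attained at

$$\pi_q(y|x)=\frac{\big(q(y)e^{-\alpha d(x,y)}\big)^\beta}{\sum_{y'}\big(q(y')e^{-\alpha d(x,y')}\big)^\beta}.\tag{6}$$

Write the denominator as $e^{-\beta\varphi_q(x)}$. Then $\Phi_\tau(q)=\mathrm E\varphi_q(X)$. The *tempered iteration* is

$$(T_\tau q)(y)=\sum_xP(x)\pi_q(y|x).$$

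It is the Blahut–Arimoto iteration at $\tau=0$ and becomes quantizing and recounting as $\tau\to1$. By (5), it is a descent method:

$$\Phi_\tau(T_\tau q)\le\Psi_\tau(\pi_q)=\Phi_\tau(q)-D(T_\tau q\|q).\tag{7}$$

The first lemma adapts Csiszár's argument [8] to $\tau>0$.

**Lemma 1.** *Let $0<\tau<1$, let $q_0(y)\ge e^{-M}$ for all $y$, and put $q_t=T_\tau^tq_0$. For $t\ge1$,*

$$\Phi_\tau(q_t)\le F+\frac{\tau M}{1-(1-\tau)^t}.$$

*Proof.* Let $\pi^*$ minimize $\Psi_0$, with output law $m^*$ and conditional entropy $H^*=H(Y|X)$. Put $K_i=D(m^*\|q_i)$. By data processing and (6),

$$(1-\tau)K_{i+1}\le(1-\tau)D(\pi^*\|\pi_{q_i}\mid P)=K_i+F+\tau H^*-\Phi_\tau(q_i).$$

Multiply by $(1-\tau)^i$, sum over $i<t$, and use (7). This gives

$$\Phi_\tau(q_t)\le F+\tau H^*+\frac{\tau K_0}{1-(1-\tau)^t}.$$

Finally, $H^*+K_0\le H(m^*)+K_0\le M$. ∎

A small tempered cost does not imply a good quantizer, because $H(Y|X)$ may be proportional to $\ell$. To exclude this, we consider the *repeat probability*

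$$r(y)=\mathrm E[\pi(y|X)\mid Y=y].$$

Given $Y=y$, this is the chance that an independent second draw from $\pi(\cdot|X)$ is again $y$. Call $\pi$ **$\tau$-stable** if

$$r(y)\ge\tau/2\quad\text{whenever}\quad m_\pi(y)\ge1/(\ell N).$$

**Lemma 2.** *Suppose $m_\pi(y)>0$ and $r(y)<\tau/2$. For $0<\sigma^2\le\tau/4$, one of the two channels*

$$\pi^\pm(y'|x)=\pi(y'|x)\big[1\pm\sigma\big(\mathbf 1\{y'=y\}-\pi(y|x)\big)\big]\tag{8}$$

*satisfies $\Psi_\tau(\pi^\pm)\le\Psi_\tau(\pi)-\sigma^2\tau\,m_\pi(y)/16$. In particular, every local minimizer of $\Psi_\tau$ is $\tau$-stable.*

*Proof.* Write $m=m_\pi(y)$, $r=r(y)$ and $Z=\sigma(\mathbf 1\{Y=y\}-\pi(y|X))$. Then

$$\mathrm EZ^2=\sigma^2m(1-r),\qquad \mathrm E[Z\mid Y=y]=\sigma(1-r).$$

Let $\chi(z)=\frac12[(1+z)\log(1+z)+(1-z)\log(1-z)]$. Its power series gives $z^2/2\le\chi(z)\le z^2(1+z^2)/2$ for $|z|\le1$.

Recall that $\Psi_\tau=H(Y)-(1-\tau)H(Y|X)+\alpha\mathrm Ed$. Averaging over the two signs cancels the linear terms, so

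$$\begin{aligned}\tfrac12[\Psi_\tau(\pi^+)+\Psi_\tau(\pi^-)]-\Psi_\tau(\pi)&=-\mathrm E\chi(\mathrm E[Z|Y])+(1-\tau)\mathrm E\chi(Z)\\&\le-\tfrac12\sigma^2m(1-r)\big[1-r-(1-\tau)(1+\sigma^2)\big].\end{aligned}$$

The last bracket is at least $\tau-r-\sigma^2\ge\tau/4$, and $1-r\ge1/2$. ∎

We now use stability to bound the entropy of $Y$. Let $\pi$ be $\tau$-stable, and put

$$\iota=\log\frac{\pi(Y|X)}{m_\pi(Y)},\qquad U=-\log\pi(Y|X),\qquad L=\log\frac2\tau.$$

Define a second law of $(X,Y)$, with expectation $\tilde{\mathrm E}$, by the density

$$\omega(x,y)=\begin{cases}\pi(y|x)/r(y),&m_\pi(y)\ge1/(\ell N),\\1,&\text{otherwise.}\end{cases}$$

This change of measure leaves the law of $Y$ unchanged, and $\omega\le2/\tau$. Set

$$A=\tilde{\mathrm E}[\iota+\alpha d].$$

**Lemma 3.** *If $\pi$ is $\tau$-stable and $0<s<\alpha$, then*

$$\Psi_1(\pi)\le A+\alpha(\mathrm Ed-\tilde{\mathrm E}d)+L+1+\log|\mathcal Y|,\tag{9}$$

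$$s(\mathrm Ed-\tilde{\mathrm E}d)\le A+\Psi_0(\pi)-\tilde{\mathrm E}j_{\alpha+s}-\mathrm Ej_{\alpha-s}+L,\tag{10}$$

$$A\le\tilde{\mathrm E}j_\alpha+\frac2\tau\,[\Psi_0(\pi)-F]+1.\tag{11}$$

*Proof.* Since $Y$ has the same law under both measures, $H(Y)=\tilde{\mathrm E}\iota+\tilde{\mathrm E}U$. If $m_\pi(y)\ge1/(\ell N)$, Jensen's inequality gives

$$\tilde{\mathrm E}[U\mid Y=y]\le\log\tilde{\mathrm E}[e^U\mid Y=y]=\log\frac1{r(y)}\le L.$$

Each other $y$ contributes to $\tilde{\mathrm E}U$ the amount

$$\mathrm E[-\pi(y|X)\log\pi(y|X)]\le-m_\pi(y)\log m_\pi(y)\le\frac{\log(\ell N)}{\ell N}.$$

There are at most $N$ such $y$. Hence $\tilde{\mathrm E}U\le L+1+\log|\mathcal Y|$, which proves (9).

Next put $V_a=\iota+ad(X,Y)-j_a(X)$. As in the pointwise converses of [15], averaging (2) over $y\sim m_\pi$ gives $\mathrm Ee^{-V_a}\le1$. Therefore $\tilde{\mathrm E}e^{-V_a}\le2/\tau$, and Jensen's inequality gives $\mathrm EV_{\alpha-s}\ge0$ and $\tilde{\mathrm E}V_{\alpha+s}\ge-L$. Written out, these are

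$$s\,\mathrm Ed\le\Psi_0(\pi)-\mathrm Ej_{\alpha-s},\qquad -s\,\tilde{\mathrm E}d\le A-\tilde{\mathrm E}j_{\alpha+s}+L.$$

Their sum is (10).

Finally, the variable $V_\alpha+e^{-V_\alpha}-1$ is nonnegative and is at least $V_\alpha-1$. Its mean is at most $\mathrm EV_\alpha=\Psi_0(\pi)-F$. Since $\omega\le2/\tau$, (11) follows. ∎

## IV. How to anneal?

Fix the number $J\ge1$ of temperatures, and let

$$\tau_i=2^{\,i-J},\qquad i=0,\dots,J.$$

An **annealing path** for $P$ is a sequence of channels $\pi_0,\dots,\pi_{J-1}$ such that:

- **(a)** $\Psi_{\tau_0}(\pi_0)\le F+2\tau_0\ell\log|\mathcal Y|$;
- **(b)** $\Psi_{\tau_i}(\pi_i)\le\Psi_{\tau_i}(\pi_{i-1})+\tau_i$ for $1\le i<J$;
- **(c)** each $\pi_i$ is $\tau_i$-stable.

Its *output* is the weight vector $m_{\pi_{J-1}}$.

For example, start from a minimizer of $\Psi_0$ and, at each temperature, move downhill to any local minimizer. By Lemma 2 this is an annealing path. Here are two concrete procedures.

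**Algorithm A (randomly perturbed annealing).** Start with uniform $q$. For $i=0,\dots,J-1$, multiply the weights by independent factors uniform on $[1,e^{\tau_i}]$, renormalize, and iterate $T_{\tau_i}$ to its limit. Let $\pi_i$ be the channel (6) at that limit.

**Algorithm B (deterministic).** Start with uniform $q$, apply $T_{\tau_0}$ a total of $2^J$ times, and set $\pi=\pi_q$. For $i=0,\dots,J-1$, as long as some $y$ violates $\tau_i$-stability, replace $\pi$ by the better of the channels (8) for that $y$, with $\sigma^2=\tau_i/4$. Let $\pi_i$ be the result.

The next lemma is proved in Appendix A.

**Lemma 4.** *Let $0<\tau<1$. The iterates $T_\tau^tq_0$ converge to a fixed point $q$ for every $q_0$. For Lebesgue-almost every $q_0$ in any given face of the simplex, the channel $\pi_q$ is $\tau$-stable.*

**Lemma 5.** *Algorithm A produces an annealing path with probability one. Algorithm B always does, using $O(2^J\ell^2|\mathcal X|^\ell N^2)$ real arithmetic operations, logarithms and powers included.*

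*Proof.* In Algorithm A, the first perturbed weights are at least $e^{-1/2}/N\ge N^{-2}$. Lemma 1 and (7) then give (a). A later perturbation lowers no weight by more than a factor $e^{-\tau_i}$, so it raises $\Phi_{\tau_i}$ by at most $\tau_i$. With (5) and (7), this gives (b). Each perturbed vector has a density on its face, so Lemma 4 gives (c).

In Algorithm B, (a) follows from Lemma 1, because $1-(1-\tau_0)^{1/\tau_0}>1/2$. Condition (b) is immediate. Since $\Psi_0\ge F$, we have $\Psi_{2\tau}-F\le2(\Psi_\tau-F)$. By induction, stage $i$ starts with

$$\Psi_{\tau_i}-F\le2\tau_i\ell\log|\mathcal Y|.$$

By Lemma 2, each replacement gains at least $\tau_i^2/(64\ell N)$. The stage therefore ends, with (c) satisfied, after at most $128\ell^2N\log|\mathcal Y|/\tau_i$ replacements. Each takes $O(|\mathcal X|^\ell N)$ operations. ∎

Ergodicity enters only through the following lemma, proved in Appendix B.

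**Lemma 6.** *Let $\mathbf X$ be stationary and ergodic, and let $\ell=\ell_n\to\infty$ with $N\log n=o(n)$. For $P=\hat P$ and every $a>0$,*

$$\mathbb E\,\mathrm E\,|j_a(X)-\ell f(a)|=o(\ell).$$

**Theorem 1.** *Let $\mathbf X$ be a finite-alphabet stationary ergodic source. Suppose that $\ell\to\infty$, $|\mathcal Y|^\ell\log n=o(n)$ and $J=o(\ell)$. Let $q$ be the output of any annealing path for $\hat P$, for instance that of Algorithm A or B.*

*If $J\ge K$ for all large $n$, where $K$ is a fixed positive integer, then for every $\alpha>0$ and $0<s<\alpha$,*

$$\limsup_{n\to\infty}\frac1\ell\,\mathbb E\,\Phi_1(q)\le f(\alpha)+\kappa(s)+2e^{-sK/(12\alpha)}\log|\mathcal Y|.\tag{12}$$

*If $J\to\infty$ and $\alpha$ is regular, then*

$$\frac1\ell\,\mathbb E\,\Phi_1(q)\longrightarrow\min_D\,[R(\mathbf X,D)+\alpha D].$$

*Proof.* Set $\pi_J=\pi_{J-1}$, let $H_i$ be $H(Y|X)$ under $\pi_i$, and define

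$$g_i=\frac{\Psi_0(\pi_i)-F}{\tau_i}\ge0,\qquad u_i=\frac{\Psi_{\tau_i}(\pi_i)-F}{\tau_i}=g_i+H_i.$$

Since $\tau_J=1$, we have $\Phi_1(q)\le F+u_J$. Condition (b) and $\tau_{i+1}=2\tau_i$ give

$$u_{i+1}\le\tfrac12g_i+H_i+1=u_i-\tfrac12g_i+1.\tag{13}$$

Together with (a), this shows that $u_{J-K}\le2\ell\log|\mathcal Y|+J$.

We next show that, in the last $K$ stages, $g_i$ is large whenever $u_i$ is. Let

$$\Gamma=1+\sum_{a\in\{\alpha-s,\,\alpha,\,\alpha+s\}}\mathrm E|j_a-\ell f(a)|.$$

Below, implied constants depend only on $K$, $s$, $\alpha$ and $|\mathcal Y|$.

For $J-K\le i<J$, the density $\omega$ attached to $\pi_i$ is at most $2^{K+1}$. For the three slopes in $\Gamma$, both $\mathrm Ej_a$ and $\tilde{\mathrm E}j_a$ are therefore $\ell f(a)+O(\Gamma)$. By (11) and the definition of $g_i$,

$$A\le\ell f(\alpha)+2g_i+O(\Gamma),\qquad \Psi_0(\pi_i)\le\ell f(\alpha)+g_i+O(\Gamma).$$

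Substituting into (10) and then (9), and using $\alpha/s>1$, gives

$$\Psi_1(\pi_i)\le\ell f(\alpha)+\ell\kappa(s)+\frac{5\alpha}s\,g_i+O(\Gamma).$$

Since $H_i=\Psi_1(\pi_i)-\Psi_0(\pi_i)\le\Psi_1(\pi_i)-F$, it follows that

$$u_i\le\ell\kappa(s)+\frac{6\alpha}s\,g_i+O(\Gamma).\tag{14}$$

Eliminating $g_i$ between (13) and (14) yields

$$u_{i+1}-\ell\kappa(s)\le\Big(1-\frac s{12\alpha}\Big)\big(u_i-\ell\kappa(s)\big)+O(\Gamma).$$

After $K$ steps,

$$\Phi_1(q)\le\ell f(\alpha)+\ell\kappa(s)+e^{-sK/(12\alpha)}\big(2\ell\log|\mathcal Y|+J\big)+O(\Gamma).$$

Lemma 6 gives $\mathbb E\Gamma=o(\ell)$, which proves (12).

For the second assertion, let $K\to\infty$ and then $s\to0$. The matching lower bound follows from $\Phi_1(q)\ge F$ and Lemma 6. ∎

**Remark.** The last displayed bound holds for all annealing paths at once, since $\Gamma$ depends only on the data. For almost every slope, taking $s=12\alpha(\log K)/K$ in (12) shows that $K$ temperatures leave a limiting excess cost of $O(\log K/K)$.

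The schedule was needed to absorb the factor $2/\tau$ in (11). For Markov sources, concentration of measure removes that factor.

**Theorem 2.** *Let $\mathbf X$ be a stationary, irreducible, aperiodic Markov source of finite order. Fix $\alpha,c>0$. Suppose that $\|P-P_\ell\|_{\rm TV}\le\ell^{-2}$ and $1/\ell\le\tau\le1/2$, and put*

$$\varepsilon=\tau+\sqrt{(\log\ell)/\ell}.$$

*For almost every $q_0$ with all entries at least $e^{-c\ell}$, the limit $q$ of $T_\tau^tq_0$ satisfies*

$$\Phi_1(q)/\ell\le f(\alpha)+\kappa(s)+C\varepsilon/s\qquad(0<s<\alpha).\tag{15}$$

*If the source is memoryless and $P=P_\ell$, then also $\Phi_1(q)/\ell\le f(\alpha)+C\sqrt\varepsilon$, whether or not $\alpha$ is regular. The constant $C$ depends only on the source, $\mathcal Y$, $d$, $\alpha$ and $c$.*

*Proof.* We use two known facts about such a source.

First, $0\le F(P_\ell,a)-\ell f(a)\le H(X^\ell)-\ell\bar H$, where $\bar H$ is the entropy rate [16]. The right side is bounded for a Markov source. The integrand in (1) lies in $[0,a\ell d_{\max}]$, so $F(P,a)=\ell f(a)+O(1)$ uniformly for $a\le2\alpha$.

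Second, suppose that changing one letter changes a function $h$ by at most $b$. Then [17]

$$P_\ell\big(|h-\mathrm E_{P_\ell}h|>t\big)\le2\exp\big(-t^2/(C_0b^2\ell)\big),$$

where $C_0$ depends only on the source.

Apply this to $h=\varphi_q$ and to $h=j_a$ for $a\le2\alpha$, with $b=2\alpha d_{\max}$. Take $t=O(\sqrt{\ell\log\ell})$ so that the bound is at most $\ell^{-2}$. By Lemma 4, $\pi_q$ is $\tau$-stable. The exceptional event thus has probability at most $2\ell^{-2}$ under $P$, and at most $4/\ell$ after the change of measure. The range of $h$ has length at most $b\ell$, so

$$|\tilde{\mathrm E}h-\mathrm Eh|=O(\sqrt{\ell\log\ell}).\tag{16}$$

At a fixed point, $m_{\pi_q}=q$, and (6) gives

$$\iota+\alpha d=\varphi_q(X)-\tau U\le\varphi_q(X).$$

Lemma 1 gives $\mathrm E\varphi_q\le F+c\tau\ell$. By (16), both $A$ and $\Psi_0(\pi_q)$ are at most $\ell f(\alpha)+O(\ell\varepsilon)$. Substituting these bounds and (16) into (9) and (10) proves (15), since $\Phi_1(q)\le\Psi_1(\pi_q)$.

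Now let the source be memoryless. We may take $q_\alpha$ to be a product law, so $j_\alpha$ is additive. For each $y$, the measure $P(x)e^{j_\alpha(x)-\alpha d(x,y)}$ is then a product measure, of mass at most one by (2). Let $W(\cdot|y)$ be its normalization.

The conditional law of $X$ given $Y$ has average divergence from $W$ at most $\mathrm EV_\alpha=O(\ell\varepsilon)$. After the change of measure, this divergence is at most $\tilde{\mathrm E}V_\alpha+L=O(\ell\varepsilon)$.

By Hoeffding's lemma and the variational formula for divergence, a law at divergence $\Delta$ from $W(\cdot|y)$ shifts the mean of $d(\cdot,y)$ by at most $d_{\max}\sqrt{\ell\Delta/2}$. Our two laws have the same $Y$-marginal, so Jensen's inequality gives $|\mathrm Ed-\tilde{\mathrm E}d|=O(\ell\sqrt\varepsilon)$. Now apply (9). ∎

**Remark.** With $\tau=\ell^{-1/2}$, the excess in (15) tends to zero at every regular slope, and is $O((\log\ell/\ell)^{1/4})$ at almost every slope. If $c>2\log|\mathcal Y|$, a uniformly random point of the simplex is an admissible start with probability at least $1-N^2e^{-c\ell}$. If $\ell=o(\log n)$, then $\hat P$ satisfies the hypothesis on $P$ with probability tending to one, since each of its entries has variance $O(\ell/n)$.

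## V. Viterbi coder

We now return to the sliding contexts of [1]. For $b\in\mathcal Y$ and $\mathbf b\in\mathcal Y^k$, let $m_{b,\mathbf b}(y^n)$ be the fraction of positions of the cyclic sequence $y^n$ at which $\mathbf b$ is followed by $b$. Let $H_k(y^n)$ be the corresponding conditional entropy, and put $d_n=d/n$. Given coefficients $\lambda$, the encoder solves

$$\min_{y^n}\Big[\sum_{b,\mathbf b}\lambda_{b,\mathbf b}\,m_{b,\mathbf b}(y^n)+\alpha d_n(X^n,y^n)\Big].\tag{17}$$

Running the Viterbi algorithm from each initial state does this in $O(n|\mathcal Y|^{2k+1})$ operations.

To choose $\lambda$, take $k=2\ell$ and run Algorithm B on $\hat P$. Let $z^n$ be the result of applying the quantizer of its output $q$ to each block. Set

$$\lambda_{b,\mathbf b}=\log\frac{\sum_{b'}m_{b',\mathbf b}(z^n)}{m_{b,\mathbf b}(z^n)},\tag{18}$$

with $\lambda_{b,\mathbf b}=\infty$ when the denominator vanishes.

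**Theorem 3.** *Let $\ell,J\to\infty$ with $\ell=o(\log n)$ and $J=o(\ell)$. The coefficients (18) are computed in $O(n)$ arithmetic operations. For every finite-alphabet stationary ergodic source and every slope regular for that source, any solution $\hat X^n$ of (17) satisfies*

$$\mathbb E\big[H_k(\hat X^n)+\alpha d_n(X^n,\hat X^n)\big]\longrightarrow\min_D\,[R(\mathbf X,D)+\alpha D].$$

*Proof.* By Lemma 5, annealing and tabulating the quantizer take $n^{o(1)}$ operations. Counting and table lookups take $O(n)$.

Read the cyclic sequence $z^n$ from a uniformly random position. Call the resulting stationary process $Z_1,Z_2,\dots$, and let $\Theta$ be the starting position modulo $\ell$. Let $\hat H$ be the empirical entropy of the $n/\ell$ blocks of $z^n$.

For $\ell<i\le2\ell$, the chain rule within a block gives $H(Z_i\mid Z^{i-1},\Theta)\le\hat H/\ell$. For the same $i$, stationarity gives $H(Z_i\mid Z^{i-1})\ge H_k(z^n)$. Hence

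$$\ell H_k(z^n)\le H(Z_{\ell+1}^{2\ell}\mid Z^\ell)\le\hat H+\log\ell.$$

The linear term in (17) is a conditional cross-entropy. It is at least $H_k(y^n)$, with equality at $y^n=z^n$; this is the linearization principle of [1]. Therefore

$$H_k(\hat X^n)+\alpha d_n(X^n,\hat X^n)\le H_k(z^n)+\alpha d_n(X^n,z^n)\le\frac{\Phi_1(q)+\log\ell}\ell.$$

Theorem 1 gives the upper limit.

Since $k=o(\log n)$, the Lempel–Ziv algorithm describes $\hat X^n$ at rate at most $H_k(\hat X^n)+o(1)$, uniformly over sequences, by Ziv's inequality (see [3]). The converse to the source coding theorem then gives the lower limit. ∎

## VI. An example

Take fair coin flips with Hamming distortion, and give each method the true source distribution. Here

$$f(\alpha)=\log2-\log(1+e^{-\alpha})<\min(\log2,\ \alpha/2).$$

**Temperature one.** From any positive start, the Blahut–Arimoto iteration converges to a minimizer in (1) [8]. The kernel $e^{-\alpha d}$ is invertible, so the minimizer is unique, and by symmetry it is uniform. Its quantizer is the identity, with cost $\log2$ per symbol.

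**Temperature zero.** If all ratios of initial weights are below $e^\alpha$, the quantizer is again the identity. Recounting gives the uniform weights, and the iteration stops at cost $\log2$. The sliding-context iteration of [2] also returns the identity when its coefficients are computed from the source distribution.

**Intermediate temperatures.** The uniform vector remains a fixed point. Its repeat probability is $(p^2+(1-p)^2)^\ell$, where $p=1/(1+e^{\beta\alpha})$. For fixed $0<\tau<1$ and large $\ell$, this is below $\tau/2$. By Lemma 4, almost no orbit converges to it.

**The program of [1].** This program minimizes the order-$k$ conditional entropy of the reconstruction plus $\alpha$ times the average distortion. The minimum is over laws of $(X^{k+1},Y^{k+1})$ that have the correct source marginal and the same law on their first and last $k$ coordinates. Coefficients are then computed from the $Y$-marginal as in (18).

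**Proposition 1.** *For this source and $k+1>\alpha/(2\log2)$, every solution of the program gives coefficients under which at most $2^k$ sequences have finite cost in (17).*

*Proof.* Let $Y^{k+1}=X^{k+1}$ when the parity is even, and otherwise flip one uniformly chosen bit. The joint law is invariant under rotation, hence feasible. Its conditional entropy is zero, and its cost is $\alpha/(2k+2)$.

For any feasible law, let $\eta$ be the error probability of the best prediction of $Y_{k+1}$ from $Y^k$. The conditional entropy is at least $2\eta\log2$. The $2^k$ correctly predicted words have source probability $1/2$, so

$$\Pr(X^{k+1}=Y^{k+1})\le\tfrac12+\eta.$$

This inequality is strict if some context has probability zero. The cost is thus at least

$$\frac\alpha{2k+2}+\eta\Big(2\log2-\frac\alpha{k+1}\Big).$$

At a minimizer, therefore, $\eta=0$ and every context occurs. Each context has exactly one continuation with a finite coefficient, so a sequence of finite cost is determined by its first $k$ letters. ∎

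For $k=o(n)$, Hoeffding's inequality shows that all these sequences have distortion $1/2-o(1)$, with probability tending to one. So the program of [1] does not give optimal coefficients here, even when it is solved exactly. The later version [2] avoids this by using windows much longer than $k$, which enlarges the concave program.

## VII. Conclusions and open directions

We have shown that, for block quantizers on finite alphabets, the local minima met by deterministic annealing are asymptotically optimal at every regular slope. Local stability takes over the role usually played by a random codebook. This gives a simple and provably correct way to choose the coefficients of the Viterbi coder.

Three questions remain open. We have no bound on the convergence time of the plain tempered iteration, only on that of Algorithm B. At slopes that are not regular, (12) leaves a possible excess of $\alpha[f'(\alpha-)-f'(\alpha+)]$, and we do not know whether it occurs. Finally, it is not known whether annealing the sliding-context table directly has the same guarantee.

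## Appendix A: Convergence of the tempered iteration

We prove Lemma 4. The iteration preserves supports, so we may treat the given face as the whole simplex. The case of a single point is trivial. Constants here may depend on all the parameters.

Replacing $q(y)^\beta$ by $|q(y)|^\beta$ extends $T=T_\tau$ to a $C^1$ map of the hyperplane $\sum_yq(y)=1$, because $\beta>1$. On the simplex, the denominator in (6) is bounded below, so $Tq(y)\le Cq(y)$.

**Convergence.** For $z\ne0$, let

$$G(z)=-\frac1\beta\,\mathrm E\log\sum_y|z_y|^{2\beta}e^{-\beta\alpha d(X,y)}+\|z\|^2-1.$$

If $z=\sqrt q$ and $z'=\sqrt{Tq}$, then $G(z)=\Phi_\tau(q)$. Also $\partial_yG(z)=2(z_y^2-z_y'^2)/z_y$ when $z_y>0$, and $\partial_yG(z)=0$ when $z_y=0$. Divergence dominates squared Hellinger distance, so (7) and $Tq\le Cq$ give

$$G(z)-G(z')\ge\|z-z'\|^2,\qquad\|\nabla G(z)\|\le C'\|z-z'\|.\tag{A-1}$$

Let $z_t$ be an orbit, and let $G_\infty$ be the limit of $G(z_t)$. If this value is reached, the orbit is eventually constant. Suppose it is not reached.

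The function $G$ is $C^1$ and definable in the real exponential field, which is o-minimal [18]. We may therefore use the Kurdyka–Łojasiewicz inequality [19], in the form that is uniform over the compact set of limit points [20]. It gives a continuous, increasing, concave function $\psi$ with $\psi(0)=0$, differentiable to the right of zero, such that for all large $t$,

$$\psi'\big(G(z_t)-G_\infty\big)\,\|\nabla G(z_t)\|\ge1.$$

Concavity and (A-1) imply

$$\psi\big(G(z_t)-G_\infty\big)-\psi\big(G(z_{t+1})-G_\infty\big)\ge\|z_{t+1}-z_t\|/C'.$$

Summing shows that the orbit has finite length. It converges, and its limit is a fixed point by continuity.

**An expanding direction.** Consider tangent vectors $(q(y)v(y))_y$ with $\sum_yq(y)v(y)=0$. Differentiating (6) gives, for any function $w$,

$$\sum_yw(y)\,[DT(q)(qv)](y)=\beta\,\mathrm E\operatorname{Cov}_{\pi_q(\cdot|X)}(w,v).\tag{A-2}$$

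At a fixed point, $DT(q)$ thus preserves this space of tangent vectors and acts on it as a self-adjoint operator in $L^2(q)$.

Suppose $q(y)>0$ and $r(y)<\tau$. For $v=\mathbf 1_{\{y\}}-q(y)$, the quadratic form in (A-2) equals

$$\beta q(y)(1-r(y))>q(y)\ge\operatorname{Var}_qv.$$

So $DT(q)$ has an eigenvalue greater than one. It remains to show that almost no orbit converges to such a fixed point. We follow the usual strategy for saddle points [21], with a direct argument that also covers the boundary of the simplex.

**Avoidance.** Split the tangent space of the hyperplane into $DT(q)$-invariant subspaces $E^u\oplus E^c$, where $E^u\ne0$ corresponds to the eigenvalues of modulus above one. Choose norms and constants $1<\mu_1<\mu_2$ so that $DT(q)$ expands by at least $\mu_2$ on $E^u$ and by at most $\mu_1$ on $E^c$. Use the maximum of the two norms.

Take a closed ball around $q$ on which $T-DT(q)$ has Lipschitz constant below $(\mu_2-\mu_1)/2$. Suppose the difference $w$ of two distinct points of the ball satisfies $\|w^u\|\ge\|w^c\|$. Then the difference of their images satisfies the same inequality, and its norm is larger by a factor of at least $(\mu_1+\mu_2)/2$. The two orbits cannot both remain in the ball.

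The closed set of points whose orbits remain in the ball therefore meets each translate of $E^u$ at most once. By Fubini's theorem, it is null. The interiors of countably many such balls cover all the fixed points in question, so any orbit converging to one of them enters a fixed null set.

Finally, in the open simplex, the right side of (A-2) is positive when $w=v$ is nonconstant. Hence $T$ is a local diffeomorphism of the open simplex, and preimages of null sets are null. For almost every start, then, the limit satisfies $r(y)\ge\tau$ on its whole support. ∎

## Appendix B: Concentration of $j_a$

We prove Lemma 6. For the true distribution, results of this kind are due to Kontoyiannis and Zhang [15]. We need a version for $\hat P$.

**Upper tail.** Fix an integer $b$. Let $q^{(b)}$ and $j^{(b)}$ be the optimal weights and the function in (2) for $P_b$ at slope $a$.

For each of the $b$ offsets, divide $\{1,\dots,\ell\}$ into complete blocks of length $b$ and fewer than $2b$ remaining positions. Put independent copies of $q^{(b)}$ on the blocks and a fixed letter elsewhere. Let $Q$ be the average of these $b$ laws on $\mathcal Y^\ell$. Keeping only the best offset, and bounding the minimum over offsets by the average, gives

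$$h(x):=-\log\sum_yQ(y)e^{-ad(x,y)}\le\frac1b\sum_{i=1}^{\ell-b+1}j^{(b)}(x_i^{i+b-1})+2ab\,d_{\max}+\log b.$$

By the $L^1$ ergodic theorem,

$$\limsup_{\ell\to\infty}\mathrm E_{P_\ell}\big(h/\ell-f(a)\big)^+\le F(P_b,a)/b-f(a).$$

Averaging (2) over $y\sim Q$ gives $\mathrm Ee^{j_a-h}\le1$, and hence $\mathrm E(j_a-h)^+\le1$. The function $h$ does not depend on the data, and $\mathbb E\hat P=P_\ell$. Letting $b\to\infty$ and using (3), we obtain

$$\mathbb E\,\mathrm E\big(j_a-\ell f(a)\big)^+=o(\ell).\tag{B-1}$$

**Mean.** Consider the weight vectors obtained by normalizing the nonzero elements of $\{0,\dots,n\}^N$. Rounding $nq_a$ upward shows that one of them is at least $q_a/(1+N/n)$ in every coordinate.

Take the uniform mixture of their $(n/\ell)$-fold products, and use it as a trial distribution in (1) for $P_n$. With (3), this gives

$$nf(a)\le F(P_n,a)\le N\log(n+1)+\frac n\ell\Big(\mathbb E\,F(\hat P,a)+\frac Nn\Big).$$

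Thus $\mathbb E\,\mathrm Ej_a\ge\ell f(a)-o(\ell)$. Together with (B-1) and the identity $|t|=2t^+-t$, this proves the lemma. ∎
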